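\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}

\title{\bf Independent daily increments without infinite divisibility: Mixing embeddings of random walks and fractional Poisson sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which laws can arise when a continuous-time process has stationary mixing increments and its increments over consecutive unit intervals are independent. Infinite divisibility turns out to be unnecessary. A law on the non-negative integers, other than the point mass at zero, arises from a simple point process if and only if its support is an interval of integers with at least two elements. Every law on $[0,\infty)$ with an absolutely continuous component arises from a non-decreasing process, which can be taken absolutely continuous if the law has a density bounded away from zero on bounded sets. Every law on $\R^d$ arises from some c\`adl\`ag process. In particular, we obtain an exponentially mixing Cox process with i.i.d.\ fractional Poisson counts, whose normalized random sums converge to a continuous martingale with i.i.d.\ Normal-Mittag-Leffler increments. In contrast, if one unit increment is independent of the entire past and exponential moments exist, the process must be a L\'evy process.
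\end{abstract}

\section{Introduction}\label{intro}

Random sums are a standard description of quantities that accumulate through separate events, such as price changes and insurance claims. If $N(t)$ counts the events up to time $t$ and $W_1,W_2,\ldots$ are their independent and identically distributed (i.i.d.) effects, the total is
\begin{equation}\label{sum}
\sum_{j=1}^{N(t)}W_j,\qquad t\ge0.
\end{equation}
When events are frequent and the summands are centered with finite variance, (\ref{sum}) is approximated by a Brownian motion run with a random clock \citep{clark}. Its increments are then normal variance mixtures.

Such laws are commonly fitted to consecutive daily observations, treated as an i.i.d.\ sample. For an infinitely divisible law, a L\'evy process justifies this practice. For counts, that justification is very restrictive: a stationary point process with independent increments and no multiple points is Poisson \citep[Section 2.2]{dvj}.

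The work of \cite{obs} brings the difficulty into focus. They show that a fractional Poisson (FP) random sum converges to the Normal-Mittag-Leffler (NML) law, develop estimators for i.i.d.\ samples, and apply them to daily stock returns. They also consider two processes with FP marginals and ask how these are related. Neither process yields i.i.d.\ days. The renewal process of \cite{laskin} has non-stationary increments, and the mixed Poisson process is not ergodic. No L\'evy process is available either, because the FP and NML laws of index $0<\kappa<1$ are not infinitely divisible. This suggests the question studied here. \emph{Which laws describe the i.i.d.\ daily increments of a time-homogeneous process that forgets its past?}

The last requirement is essential. Placing i.i.d.\ jumps on a uniformly shifted copy of $\Z$ realizes any law, but this process keeps a hidden period forever. We therefore ask for stationary \emph{mixing} increments.

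Our main result is a complete answer for simple point processes. A count law $\mu\ne\delta_0$ occurs if and only if its support is an interval of integers with at least two elements (Theorem \ref{counts}). If also $\mu(0)>0$, the mixing can be made exponentially fast. Thus exact independence of the daily counts of a simple, stationary and mixing process is compatible with any law of full support, including the FP and Conway-Maxwell-Poisson laws.

We also show that every law on $[0,\infty)$ with an absolutely continuous component occurs for a random clock. Under a local lower bound on the density, the clock can be taken absolutely continuous (Theorem \ref{clocks}). This gives a continuous stochastic volatility model in which the i.i.d.\ NML assumption holds exactly. Two further results are that (i) with no restriction beyond c\`adl\`ag paths, every law on $\R^d$ occurs; and (ii) under exponential moments, independence of one daily increment from the \emph{whole} past forces a L\'evy process.

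The closest earlier work that we know concerns processes that imitate a given L\'evy process. Non-Poisson processes with Poisson counts were constructed by Shepp \citep[see][]{goldman}, \cite{moran} and \cite{szasz}; see also \cite{bx}. Brownian analogues are due to \cite{fwy}, \cite{hk} and \cite{albin}. In those papers the prescribed laws already belong to a L\'evy process, and the issue is uniqueness. Here the issue is existence, and we have not found it treated before.

The rest of the paper is arranged as follows. Section \ref{sec:construction} gives the basic construction. Section \ref{sec:main} proves the results on point processes and clocks, and Section \ref{sec:fp} applies them to FP sums. Results (i) and (ii) are in Section \ref{sec:related}. An auxiliary sequence is constructed in the Appendix.

\section{Stationary embeddings: Definition and construction}\label{sec:construction}

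In this section we fix the terminology, prepare two tools, and combine them into one construction that serves for both counts and clocks.

\subsection{Embeddings and regeneration}

All processes vanish at time $0$, and those in continuous time are c\`adl\`ag. We write $\theta_tZ=Z(t+\cdot)-Z(t)$ and $\N_0=\{0,1,\ldots\}$. A \emph{simple point process} is a non-decreasing integer-valued process with jumps of size one. A law is \emph{non-singular} if it has a non-zero absolutely continuous component.

\begin{definition}
A process $Z=\{Z(t)\}_{t\in\R}$ is an embedding of a law $\mu$ if $\theta_tZ\overset d=Z$ for every $t\in\R$ and the variables $Z(k)-Z(k-1)$, $k\in\Z$, are i.i.d.\ with law $\mu$. It is mixing if
\[
\E[F(Z)F'(\theta_tZ)]\longrightarrow \E F(Z)\,\E F'(Z),\qquad t\to\infty,
\]
for all bounded measurable $F$ and $F'$.
\end{definition}

Let $\beta(t)$ be the total variation distance between the joint law of $Z|_{(-\infty,0]}$ and $(\theta_tZ)|_{[0,\infty)}$ and the product of its marginals. If $\beta(t)\to0$, then $Z$ is mixing. We call $Z$ \emph{exponentially mixing} if $\beta(t)=O(e^{-ct})$ for some $c>0$.

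A process $X$ on $[0,\infty)$ with non-decreasing coordinates is \emph{regenerative} if there are finite random times $0\le S_0<S_1<\cdots$ with the following property. The cycles, each consisting of the length $S_j-S_{j-1}$ and the measure $dX$ on $[S_{j-1},S_j)$ shifted to the origin, are i.i.d.\ and independent of the initial segment.

\begin{proposition}\label{regen}
Let $X$ be regenerative, with a non-singular cycle length of finite mean. There is a process $Z$ with stationary increments and $\beta(t)\to0$ such that $\theta_tX\to Z$ on $[0,\infty)$ in total variation. If the cycle length has an exponential moment, then $Z$ is exponentially mixing.
\end{proposition}

\begin{proof}
The existence of the stationary version $Z$ and the convergence are the classical regenerative limit theorem. Let $\Delta(t)$ be the total variation distance at time $t$ when $S_0=0$. It is also classical that $\Delta(t)$ decays exponentially under an exponential moment; see \citet[Sections VI.1 and VII.2]{asm} and \citet[Chapter 10]{tho}. Conditioning on the path of $Z$ up to its first regeneration time $S>0$ gives
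\[
\beta(t)\le \PP(S>t/2)+\sup_{u\ge t/2}\Delta(u).
\]
Since $S$ has the stationary residual life law, both claims about $\beta$ follow.
\end{proof}

If $X$ has i.i.d.\ unit increments with law $\mu$, letting $t\to\infty$ along the integers shows that $Z$ is an embedding of $\mu$. Convergence in total variation also transfers simplicity and absolute continuity from $X$ to $Z$.

\subsection{A continuous clock and a Poisson completion}

Our first tool is a continuous process that has the law of a gamma process at integer times. We replace short gamma bridges by their quantile processes, a familiar way of preserving one-dimensional marginals \citep[see][]{bj}.

Take i.i.d.\ \emph{pieces} $(\ell_j,\gamma_j,V_j)$, $j\ge1$. Here $\ell_j$ is uniform on $[1/2,1]$; given $\ell_j$, the variable $\gamma_j$ is gamma with shape $\ell_j$ and scale one; and $V_j$ is uniform on $(0,1)$ and independent of both. Put $L_j=\ell_1+\cdots+\ell_j$ and $u_j=\gamma_1+\cdots+\gamma_j$. Let $q(\cdot\,;s,s')$ be the quantile function of the $\mathrm{Beta}(s,s')$ law. Define $G(L_j)=u_j$ for $j\ge0$, and
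\[
G(L_{j-1}+s)=u_{j-1}+\gamma_j\,q(V_j;s,\ell_j-s),\qquad 0<s<\ell_j.
\]

\begin{proposition}\label{gamma}
Almost surely, $G$ is an increasing, locally absolutely continuous bijection of $[0,\infty)$. The points $G(1),G(2),\ldots$ form a Poisson process of rate one.
\end{proposition}

\begin{proof}
For $s<s'$, the likelihood ratio of $\mathrm{Beta}(s',\ell-s')$ to $\mathrm{Beta}(s,\ell-s)$ is proportional to $\{x/(1-x)\}^{s'-s}$. Hence $q(v;s,\ell-s)$ is strictly increasing in $s$. It is continuously differentiable by the implicit function theorem. It tends to $0$ and $1$ at the two endpoints, since the mean of the law is $s/\ell$. This proves the first claim.

Now condition on all the $\ell_j$. A standard gamma process has independent gamma increments over the intervals $[L_{j-1},L_j]$. The fraction of such an increment accumulated by time $L_{j-1}+s$ is $\mathrm{Beta}(s,\ell_j-s)$ and is independent of the increment. Each interval $(L_{j-1},L_j)$ contains at most one integer. Therefore $G$ and the gamma process have the same joint law at the integers.
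\end{proof}

The second tool extracts a conditionally Poisson subset from the positions of a random walk. For related notions, see the extractability of \cite{bhs} and the insertion tolerance of \cite{hs}. For the rest of this section, $\mu$ has a density $f$ with respect to a measure $\lambda$, and one of the following holds.
\begin{itemize}
\item[(D)] $\lambda$ is counting measure on $\N_0$, and $\{f>0\}$ is an interval of integers containing $0$ and $1$.
\item[(C)] $\lambda$ is Lebesgue measure, $\{f>0\}=(0,b)$ with $b\le\infty$, and $\inf_{(0,x]}f>0$ for $0<x<b$.
\end{itemize}
In both cases, whenever $f(x)>0$, the number
\[
c(x)=\min\big\{1,\ \inf\{f(y):y\le x,\ f(y)>0\}\big\}
\]
is positive.

Group an i.i.d.\ sequence with law $\mu$ into \emph{blocks} of independently chosen lengths, length $k+1$ having probability $2^{-k-1}$ for $k\ge0$. Describe a block by its total $m$ and the multiset $r=\{r_1\le\cdots\le r_k\}$ of its other partial sums. Its law $W$ has density
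\[
w(m,r)=2^{-k-1}\prod_{i=1}^{k+1}f(r_i-r_{i-1}),\qquad r_0=0,\quad r_{k+1}=m,
\]
with respect to the product of copies of $\lambda$ on ordered tuples.

A \emph{frame} is a triple $(m,\rho,\eps)$, where $(m,\rho)$ is a block and $\eps>0$. Its \emph{size} is $h=\eps\lambda[0,m]$. Its \emph{completion} is the block $(m,\rho+\Pi)$, where $\Pi$ is a Poisson process on $[0,m]$ with intensity $\eps\lambda$.

We single out two types of frames, both with $\rho=\emptyset$. Let $\eta=1$ in case (D), and fix $0<\eta<\min(1,b)$ in case (C). Put $c_0=c(\eta)$, $\delta=c_0\eta/4$ and $p=c_0\eta/8$.
\begin{itemize}
\item Type $\star$. In case (C), $\eps=c_0/2$ and $m$ is uniform on $(0,\eta)$. In case (D), $m=0$ and $\eps$ is uniform on $(0,2\delta)$. In both cases the frame is determined by its size, which is uniform on $(0,2\delta)$.
\item Type $\diamond$, used only in case (D). Here $m$ is Bernoulli$(1/4)$ and $\eps=\delta/(1+m)$, so the size is $\delta$.
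\end{itemize}
The type is kept as a label on the frame.

\begin{proposition}\label{frames}
Under (D) or (C), there is a random frame of size at most one whose completion has law $W$. Its law is a mixture in which type $\star$ has weight $p$ and, in case (D), so does type $\diamond$.
\end{proposition}

\begin{proof}
For each special type, the completion is supported on $\{m\le\eta\}$. On blocks with $|r|=k$ its density is at most $\eta^{-1}(c_0/2)^k\le 2w/(c_0\eta)$. Subtract $p$ times each of these laws from $W$. The remaining measure $W_1$ has a density between $w/2$ and $w$.

Let $w(m,\rho)>0$. Write $l=|\rho|$ and $c=c(x)$, where $x$ is the largest step of the block, and set
\[
\eps(m,\rho)=\frac{(c/2)^{l+2}}{5(l+1)(1+m)\{1+w(m,\rho)\}}.
\]
The size $h$ of this frame is at most one. If $r$ is obtained by adding $i\ge1$ points to $\rho$, no step of $r$ exceeds $x$. Hence $w(m,r)\ge(c/2)^{l+i+1}$ almost everywhere. Since $(l+2)i\ge l+i+1$,
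\begin{equation}\label{refine}
w(m,\rho)\,\eps(m,\rho)^i\le \{5(l+1)\}^{-i}\,w(m,r).
\end{equation}

Write the completion kernel as $e^{-h}(\mathrm{Id}+K)$, where $K$ accounts for $\Pi\ne\emptyset$. The density of $\Pi$ at a configuration of $i$ points is at most $e^{-h}\eps^i$. Sum (\ref{refine}) over the possible sets of added points and use $\binom{l+i}{i}\le(l+1)^i$. We find that the density of $W_1K$ at a block with $|r|=k$ is at most
\[
w(m,r)\sum_{i=1}^k\binom ki\{5(k-i+1)\}^{-i}\le w(m,r)\sum_{i\ge1}5^{-i}=\frac{w(m,r)}4.
\]
Thus $W_1K\le W_1/2$. Consequently,
\[
W_2=\sum_{n\ge0}(W_1-W_1K)K^{2n}
\]
is a finite positive measure, and telescoping gives $W_2(\mathrm{Id}+K)=W_1$. The completion of $e^hW_2$ is therefore $W_1$, and in particular the two measures have equal mass. Adding back the special types proves the result.
\end{proof}

\subsection{The basic construction}

We now specify the inverse of the required process. The levels recorded in a frame are held for a whole unit of time, so they are always seen at an integer time. All remaining time is governed by $G^{-1}$, so the other levels seen at integer times form a Poisson completion.

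\begin{theorem}\label{basic}
Under (D), $\mu$ has an exponentially mixing embedding that is a simple point process. Under (C), it has an exponentially mixing embedding that is non-decreasing and locally absolutely continuous.
\end{theorem}

\begin{proof}
Take i.i.d.\ frames $(m_i,\rho_i,\eps_i)$ as in Proposition \ref{frames}, independent of $G$, with sizes $h_i$. Let $M_i$, $H_i$ and $n_i$ be the partial sums of $m_i$, $h_i$ and $|\rho_i|+1$, respectively. Define
\begin{equation}\label{T}
T(M_{i-1}+z)=n_{i-1}+\rho_i[0,z]+G^{-1}\big(H_{i-1}+\eps_i\lambda[0,z]\big),\qquad 0\le z<m_i,
\end{equation}
where $\rho_i[0,z]$ counts the points of $\rho_i$ in $[0,z]$. Put
\[
X(t)=\inf\{x\ge0:T(x)>t\}.
\]

\emph{Paths.} In case (D), $T$ is constant between consecutive integers, and $0<T(0)<T(1)<\cdots\to\infty$. Hence $X$ is a simple point process. In case (C), $T$ is strictly increasing, so $X$ is continuous. Each bounded time interval splits into finitely many intervals on which $X$ is either constant or an affine function of a translate of $G$. Hence $X$ is locally absolutely continuous.

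\emph{Integer times.} For each point $G(k)\in(H_{i-1},H_i]$, add to frame $i$ the least $z$ such that $H_{i-1}+\eps_i\lambda[0,z]\ge G(k)$. By Proposition \ref{gamma}, this completes the frames independently. By Proposition \ref{frames}, the completed blocks, placed end to end, give the positions $R_1\le R_2\le\cdots$ of a random walk with step law $\mu$. Formula (\ref{T}) shows that
\[
\#\{k\ge1:R_k\le x\}=\lfloor T(x)\rfloor .
\]
Thus $R_k=\inf\{x:T(x)\ge k\}=X(k-)$. In case (C) this equals $X(k)$. In case (D), almost surely no $T(x)$ is an integer, because each $G(k)$ has a density and is independent of the frames. So $X(k)=R_k$ in both cases.

\emph{Regeneration.} We use an explicit form of the splitting method of \cite{an} and \cite{num}. For $i\ge2$, let
\[
j(i)=\min\{j:u_j>H_{i-1}\},\qquad O_i=u_{j(i)}-H_{i-1}.
\]
Call $i$ a \emph{success} if frame $i$ has type $\star$, $O_i<\delta$ and $O_i<h_i<O_i+\delta$. Let $\mathcal F_i$ be generated by the first $i-1$ frames and the first $j(i)-1$ pieces. Let $\mathcal G_i$ also reveal piece $j(i)$. A success at $i'<i$ requires $u_{j(i')}<H_{i'}\le H_{i-1}$, so whether it occurs is $\mathcal F_i$-measurable.

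If $g$ is the density of $\gamma_1$, then $e^xg(x)$ is non-increasing, since $\ell_1\le1$. Hence $\PP(\gamma_1>x+\delta)\le e^{-\delta}\PP(\gamma_1>x)$ for all $x\ge0$. Given $\mathcal F_i$, the variable $\gamma_{j(i)}$ has the law of $\gamma_1$ conditioned to exceed $H_{i-1}-u_{j(i)-1}$. Moreover, frame $i$ is independent of $\mathcal G_i$. It follows that
\[
\PP(i\text{ is a success}\mid\mathcal F_i)\ge p(1-e^{-\delta})/2 .
\]
The first success $I$ therefore has a geometrically bounded tail.

Condition on $\mathcal G_i$ and $\{I=i\}$. Then $h_i-O_i$ is uniform on $(0,\delta)$, and the later frames and pieces are independent with their original laws. Form a new input from the $\star$ frame of size $h_i-O_i$, the frames after $i$, and the pieces after $j(i)$. Let $T'$ and $X'$ be built from this input, and put
\[
S=n_{i-1}+L_{j(i)},\qquad
x_0=\begin{cases}M_{i-1}&\text{in case (D)},\\ M_{i-1}+2O_i/c_0&\text{in case (C)}.\end{cases}
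\]
By (\ref{T}), $T(x_0+x)=S+T'(x)$ for $x\ge0$. On $[0,x_0)$, the function $T$ is at most $S$ and is determined by $\mathcal G_i$. Hence $\theta_SX=X'$ on $[0,\infty)$, and the new input is independent of $S$ and of the path up to $S$. The argument also applies to the new input, because the first frame is never tested. Iterating it shows that $X$ is regenerative.

\emph{Cycle length.} A cycle length has the form $n_{I-1}+L_{j(I)}$ with $j(I)\ge1$. Each $n+L_j$ with $j\ge1$ has a density, so the cycle length has one too. Since all sizes are at most one, for positive integers $C$ and $k$,
\[
\PP(n_{I-1}+L_{j(I)}>2Ck)\le \PP(I>k)+\PP(n_k>Ck)+\PP(u_{Ck}\le k).
\]
The variable $|\rho_i|$ has an exponential moment, being bounded by the number of points in a completed block. For large $C$, Chernoff's inequality makes the right-hand side exponentially small in $k$. Proposition \ref{regen} completes the proof.
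\end{proof}

Frames of type $\diamond$ give the following refinement.

\begin{corollary}\label{slots}
Under (D), there is a mixing pair $(Y,J)$ of point processes with jointly stationary increments such that $Y+J$ is simple, $J(t)\to\infty$ almost surely, and $Y+R\circ J$ is an embedding of $\mu$. Here $R$ is an independent two-sided random walk with Bernoulli$(1/4)$ steps.
\end{corollary}

\begin{proof}
Frame $i$ produces $m_i$ jumps of $X$, at the times (\ref{T}) with $z=0,\ldots,m_i-1$. The totals of the $\diamond$ frames do not affect any $n_i$ or $H_i$, so they do not affect the jump times produced by other frames. Let $Y$ count the jumps produced by frames not of type $\diamond$. Let $J$ count the times $n_{i-1}+G^{-1}(H_{i-1}+\delta/2)$ belonging to $\diamond$ frames. Then $X=Y+R\circ J$, where the steps of $R$ are the totals of the $\diamond$ frames and are independent of $(Y,J)$.

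The process $Y+J$ is what $X$ becomes when all these totals equal one, so it is simple. The pair regenerates at the same times as $X$, and $J$ has positive rate. Apply Proposition \ref{regen} to the pair.
\end{proof}

\section{Point processes and random clocks}\label{sec:main}

We now remove the restrictions at the left end of the support. Adding a shifted lattice would raise all counts by the same amount, but would destroy mixing. We instead let the phase of the lattice drift, by means of the next result, which is proved in the Appendix. The random rounding in (i) is the one used in systematic sampling \citep{madow}.

\begin{proposition}\label{round}
There is a process $\{\phi(j)\}_{j\in\Z}$ with stationary increments $d_j=\phi(j)-\phi(j-1)\in[0,1]$ and the following properties.

\noindent(i) If $\Theta$ is independent of $\phi$ and uniform on $[0,1)$, then $\lfloor\Theta+\phi(j)\rfloor$ has i.i.d.\ Bernoulli$(1/4)$ increments.

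\noindent(ii) The sequence $\{d_j\}_{j\ge1}$ consists of a finite initial segment followed by i.i.d.\ cycles independent of it. The number of terms in a cycle has finite mean, and their sum is non-singular.

\noindent(iii) For bounded measurable $F,F'$ and $k\in\Z$, as $n\to\infty$,
\[
c_k(n):=\E\big[F(\phi)F'(\theta_n\phi)e^{2\pi \mathrm{i}k\phi(n)}\big]\longrightarrow \mathbf 1_{\{k=0\}}\E F(\phi)\,\E F'(\phi).
\]
\end{proposition}

\subsection{Characterization of the count laws}

\begin{theorem}\label{counts}
Let $\mu\ne\delta_0$ be a law on $\N_0$. There is a simple, stationary and mixing point process whose counts in consecutive unit intervals are i.i.d.\ with law $\mu$ if and only if the support of $\mu$ is a finite or infinite interval of integers with at least two elements. If in addition $\mu(0)>0$, the process can be taken exponentially mixing.
\end{theorem}

\begin{proof}
Let $N$ be such a process. The step function $t\mapsto N(t+1)-N(t)$ belongs to the support of $\mu$ at all rational times, and hence at all times by right-continuity. It visits every point of the support, and its jumps are $\pm1$. So the support is an interval. If it is a single point $a\ge1$, then $\theta_1N=N$, and mixing forces $N$ to be deterministic. Stationarity then gives $N(t)=at$, which is not a point process.

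Conversely, let $a$ be the least point of the support. Theorem \ref{basic} covers $a=0$. For $a\ge1$, apply Corollary \ref{slots} to the translate of $\mu$ by $-a$. With $(Y,J)$, $\phi$ and $\Theta$ independent, set
\[
N(t)=Y(t)+\big\lfloor\Theta+at+\phi(J(t))\big\rfloor .
\]
At integer times, $N(k)=ak+Y(k)+\lfloor\Theta+\phi(J(k))\rfloor$. By Proposition \ref{round}(i), the counts are i.i.d.\ with law $\mu$.

Since $\Theta$ is uniform, almost surely neither $\Theta+at+\phi(J(t))$ nor its left limit is an integer at any jump time of $Y+J$. As $Y+J$ is simple and $d_j\le1$, the process $N$ is simple.

Consider the map
\[
\big((Y,J),\phi,\Theta\big)\longmapsto\big(\theta_t(Y,J),\ \theta_{J(t)}\phi,\ \Theta+at+\phi(J(t))\bmod1\big).
\]
It preserves the joint law, as one sees by integrating first over $\Theta$ and then over $\phi$. It sends $N$ to $\theta_tN$, so $N$ has stationary increments. For mixing, it suffices to consider two test functions of the form $A(Y,J)F(\phi)e^{2\pi\mathrm{i}k\Theta}$, since these span a dense subspace of $L^2$. The expectation of their product at lag $t$ vanishes unless their frequencies are $-k$ and $k$. In that case it equals
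\[
\E\big[A(Y,J)\,A'(\theta_t(Y,J))\,e^{2\pi\mathrm{i}kat}\,c_k(J(t))\big].
\]
Now $J(t)\to\infty$ and $(Y,J)$ is mixing. By Proposition \ref{round}(iii), this expression tends to zero for $k\neq0$ and to the product of the means for $k=0$.
\end{proof}

\subsection{Random clocks}

\begin{theorem}\label{clocks}
Let $\mu$ be a law on $[0,\infty)$.

\noindent(i) If $\mu$ is non-singular, it has a non-decreasing embedding with $\beta(t)\to0$.

\noindent(ii) Suppose that $\mu$ is carried by $(a,b)$, where $0\le a<b\le\infty$, and has a density bounded away from zero on $(a,x]$ for every $x\in(a,b)$. Then it has an exponentially mixing embedding that is non-decreasing and locally absolutely continuous.
\end{theorem}

\begin{proof}
For (ii), apply Theorem \ref{basic} to the translate of $\mu$ by $-a$ and add the drift $at$.

For (i), choose bounded sets $A',A\subset(0,\infty)$ of positive Lebesgue measure, with $A'$ to the left of $A$, on which $\mu$ dominates a positive multiple of Lebesgue measure. By continuity of translation, there is $n\ge2$ such that $|A\cap(A-y/n)|\ge|A|/2$ for all $y\in A'$. Take $y$ uniform on $A'$ and, given $y$, take $x_1,\ldots,x_n$ independent and uniform on $A\cap(A-y/n)$. The two words
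\[
P=(x_1+y/n,\ldots,x_n+y/n),\qquad Q=(x_1,\ldots,x_n,y)
\]
have bounded densities on $A^n$ and $A^n\times A'$. Since $y\le x_i$, their partial sums satisfy
\begin{equation}\label{interlace}
Q_1\le P_1\le Q_2\le\cdots\le P_{n-1}\le Q_n\le P_n=Q_{n+1}.
\end{equation}
For small $\alpha>0$, there is therefore a law $W_0$ on words such that
\begin{equation}\label{words}
\tfrac12\mu^{\otimes n}+\tfrac12\mu^{\otimes(n+1)}
=\alpha\big\{\tfrac34\mathrm{Law}(P)+\tfrac14\mathrm{Law}(Q)\big\}+(1-\alpha)W_0 .
\end{equation}

Take an i.i.d.\ sequence of items, independent of $(\phi,\Theta)$. Each item is a copy of the pair $(P,Q)$ with probability $\alpha$, and otherwise a word with law $W_0$. Let $X$ equal zero on $[0,\Theta)$ and then run through the items, measuring the levels of each item from the last level of the preceding one. For a single word, $X$ holds each partial sum for one unit of time. For the $j$th pair, it visits the levels (\ref{interlace}) in order. It holds each of $Q_1,\ldots,Q_n$ for time $d_j$, each of $P_1,\ldots,P_{n-1}$ for time $1-d_j$, and the last level for time one.

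The $j$th pair takes time $n+d_j$, so it starts at a time congruent to $\Theta+\phi(j-1)$ modulo one. Almost surely, the word seen at integer times is $Q$ if $\lfloor\Theta+\phi(j)\rfloor>\lfloor\Theta+\phi(j-1)\rfloor$, and is $P$ otherwise. By Proposition \ref{round}(i), the observed words are i.i.d.\ with law (\ref{words}). Hence $X$ has i.i.d.\ unit increments with law $\mu$.

Finally, $X$ regenerates on finishing a pair whose index ends a cycle of $\{d_j\}$. The cycle length has finite mean and differs by an integer from the corresponding sum of the $d_j$. It is thus non-singular by Proposition \ref{round}(ii), and Proposition \ref{regen} applies.
\end{proof}

\begin{remark}
Theorem \ref{clocks} gives sufficient conditions only. We do not determine which singular laws have a non-decreasing mixing embedding.
\end{remark}

\section{Fractional Poisson random sums in continuous time}\label{sec:fp}

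We return to the model of \cite{obs}. Fix $0<\kappa<1$ and let $\mathcal E_\kappa(z)=\sum_{n\ge0}z^n/\Gamma(\kappa n+1)$. A Mittag-Leffler variable $U\sim\mathrm{ML}(\kappa)$ has moment generating function $\mathcal E_\kappa$. Its density is continuous and positive on $[0,\infty)$, with value $1/\Gamma(1-\kappa)$ at zero. The law $\mathrm{FP}(\nu,\kappa)$ is Poisson with random mean $\nu U$, and $\mathrm{NML}(\kappa)$ is centered normal with random variance $U$.

Neither mixture is infinitely divisible. Indeed, $\mathcal E_\kappa$ is entire of finite order and $\mathcal E_\kappa(-x)\sim 1/\{x\Gamma(1-\kappa)\}$ as $x\to\infty$ \citep{gkmr}. It is thus not the exponential of a polynomial, so it has a zero, which is necessarily non-real. The entire characteristic functions $\mathcal E_\kappa(\nu(e^{\mathrm{i}s}-1))$ and $\mathcal E_\kappa(-s^2/2)$ then have complex zeros. This is impossible for an infinitely divisible law \citep[Theorem 25.17]{sato}.

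\begin{corollary}\label{fp}
There is a non-decreasing, locally absolutely continuous process $\Lambda$ with the following properties. Let $N^\star$ be a unit Poisson process and $B$ a Brownian motion, both two-sided and independent of $\Lambda$.

\noindent(i) For every $\nu>0$, the Cox process $N_\nu(t)=N^\star(\nu\Lambda(t))$ is a simple, exponentially mixing embedding of $\mathrm{FP}(\nu,\kappa)$.

\noindent(ii) The process $B\circ\Lambda$ is an exponentially mixing embedding of $\mathrm{NML}(\kappa)$, and is a continuous martingale on $[0,\infty)$.

\noindent(iii) If the $W_j$ are i.i.d.\ with mean zero and variance one, independent of $(\Lambda,N^\star)$, then, in the Skorokhod space $D[0,\infty)$,
\[
\frac1{\sqrt\nu}\sum_{j=1}^{N_\nu(\cdot)}W_j\overset d\longrightarrow B\circ\Lambda,\qquad\nu\to\infty .
\]
\end{corollary}

\begin{proof}
Let $\Lambda$ be the embedding of $\mathrm{ML}(\kappa)$ from Theorem \ref{clocks}(ii). Conditioning on $\Lambda$ shows that both compositions are embeddings of the stated laws. It also gives the martingale property, since $\E\Lambda(t)<\infty$. Continuity of $\Lambda$ makes $N_\nu$ simple and $B\circ\Lambda$ continuous. The past and future of each composition are obtained from those of $\Lambda$ by independent randomizations, which cannot increase $\beta(t)$.

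Finally, the compound Poisson processes $u\mapsto\nu^{-1/2}\sum_{j\le N^\star(\nu u)}W_j$ converge weakly to $B$. They are independent of the continuous clock $\Lambda$, so (iii) follows from the continuous mapping theorem.
\end{proof}

\begin{remark}
By the same conditioning and Theorem \ref{clocks}(i), every centered normal variance mixture whose mixing law is non-singular and has finite mean is embedded in a mixing martingale, possibly with jumps. These are existence results. The clock in Corollary \ref{fp} has flat stretches, and we do not propose it as a description of actual intraday activity.
\end{remark}

\section{Related problems}\label{sec:related}

We finish with two variations on the embedding problem. The first drops monotonicity, and the second strengthens the independence requirement.

\subsection{Random walks with an arbitrary step law}

\begin{theorem}\label{all}
Every probability law on $\R^d$ has a mixing embedding.
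\end{theorem}

\begin{proof}
Since a drift can be added at the end, assume that $0$ lies in the support of $\mu$. For $i\ge2$, let $\mu_i$ be $\mu$ conditioned on $\{|x|\le2^{-i}\}$, and put $w_i=2^{-i}\mu\{|x|\le2^{-i}\}>0$. Then $\sum_{i\ge2}w_i\mu_i\le\mu/2$. Hence $\mu=\sum_{i\ge1}w_i\mu_i$ for some law $\mu_1$ and some $w_1>0$. Let $p_i=w_i/\sum_{j\ge i}w_j\in(0,1)$.

Let $N_i$ be the embedding of Bernoulli$(p_i)$ from Theorem \ref{basic}, and let $R_i$ be a two-sided random walk with step law $\mu_i$, all independent. Define
\[
\tau_0(t)=t,\qquad \tau_i(t)=\tau_{i-1}(t)-N_i(\tau_{i-1}(t)),\qquad
Z(t)=\sum_{i\ge1}R_i\big(N_i(\tau_{i-1}(t))\big).
\]
For a positive integer $n$, we have $|N_i|\le n$ on $[-n,n]$, and $u\mapsto u-N_i(u)$ maps this interval into itself. Each term of $Z$ is a right-continuous step function, and for $i\ge2$ the $i$th term is bounded by $n2^{-i}$ on $[-n,n]$. Thus $Z$ is c\`adl\`ag.

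On the integers, each $\tau_i$ has steps $0$ or $1$. A day on which $\tau_{i-1}$ advances reads the next unused count of $N_i$. If this count is one, the day receives the next unused step of $R_i$, and no later $\tau_j$ advances. Otherwise $\tau_i$ advances and the procedure continues. The daily increments are therefore independent, with law $\sum_ip_i\prod_{j<i}(1-p_j)\mu_i=\mu$.

The shift $Z\mapsto\theta_tZ$ is induced by shifting $N_i$ by $\tau_{i-1}(t)$ and $R_i$ by $N_i(\tau_{i-1}(t))$. In the order $N_1,R_1,N_2,R_2,\ldots$, each amount of shift depends only on the preceding processes. Hence the joint law is preserved. By the strong law, each amount tends to infinity with $t$.

Now take two test functions that are products of bounded functions of finitely many of these processes, and integrate their product at lag $t$ over the last process. Since that process is mixing, the resulting factor converges almost surely and boundedly to the product of two means. Repeating this step proves mixing for such test functions, and density in $L^2$ gives the general case.
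\end{proof}

\subsection{Independence from the whole past}

In an embedding, each daily increment is independent of the earlier daily increments. Requiring independence from the entire earlier path, even at this one horizon, brings back infinite divisibility.

\begin{proposition}\label{rigid}
Let $Z$ be real-valued with stationary mixing increments. Assume that for each $t>0$ there is $c>0$ with $\E e^{c|Z(t)|}<\infty$. If $Z(1)$ is independent of $\mathcal H=\sigma\{Z(t):t\le0\}$, then $Z$ is a L\'evy process.
\end{proposition}

\begin{proof}
We show by induction on $n\ge1$ that $\E[Z(t)^n\mid\mathcal H]$ is deterministic for every $t\ge0$. Assume this for all lower orders, and put $D_t=\E[Z(t)^n\mid\mathcal H]-\E Z(t)^n$. Expand $\{Z(t)+(\theta_tZ)(s)\}^n$, and condition first on the increments up to time $t$ and then on $\mathcal H$. By stationarity and the induction hypothesis, all mixed terms become deterministic. Hence
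\[
D_{t+s}=D_t+\E[D_s\circ\theta_t\mid\mathcal H],\qquad s,t\ge0.
\]
Since $D_1=0$, we get $D_{t+1}=D_t$ and $D_k=0$ for $k\in\N_0$. Consequently $D_s=D_{k+s}=\E[D_s\circ\theta_k\mid\mathcal H]$. By mixing,
\[
\E D_s^2=\E[D_s\,(D_s\circ\theta_k)]\longrightarrow(\E D_s)^2=0,\qquad k\to\infty.
\]
This completes the induction. The law of $Z(t)$ is determined by its moments, so $Z(t)$ is independent of $\mathcal H$ for every $t>0$. Stationarity now gives independent increments.
\end{proof}

\begin{remark}
The moment condition holds for every point process embedding of the FP law, by monotonicity, and for every martingale embedding of the NML law, by Jensen's inequality. Thus, for $0<\kappa<1$, in every such mixing model the intraday history carries information about the next day, although the daily history carries none.
\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{round}]
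Let $C_1,C_2,C_3$ be independent compound Poisson processes with L\'evy measure $\sum_{k\ge1}k^{-1}2^{-k}\delta_k$. Their unit increments have the geometric law $2^{-n-1}$, $n\in\N_0$. Put $\psi(j)=\inf\{t\ge0:C_3(t)\ge j\}$.

Record each unit increment of $C_3$ as a run of heads followed by a tail. This gives fair coin tosses, and $\lfloor\psi(j)\rfloor$ is almost surely the number of tails before the $j$th head. Hence $\lfloor\psi(j)\rfloor$ is a random walk with the same geometric step law. Define
\[
\Xi(t)=C_1(t)+C_2(t)+\lfloor t+\psi(C_2(t))\rfloor,\qquad \phi^0(j)=\inf\{t\ge0:\Xi(t)\ge j\}.
\]
Since $\Xi(t+1)\ge\Xi(t)+1$, the increments of $\phi^0$ lie in $[0,1]$.

The unit increments of $\Xi$ are i.i.d. Each is distributed as a sum of $1+C_2(1)$ independent copies of $1+C_1(1)$. Its generating function is $z/(2-z)$ composed with itself, namely $z/(4-3z)$. So the set $\{\Xi(k):k\ge1\}$ contains each positive integer independently with probability $1/4$. As $\lceil\phi^0(j)\rceil=\min\{k:\Xi(k)\ge j\}$, it follows that
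\begin{equation}\label{bern}
\lceil\phi^0(j+1)\rceil-\lceil\phi^0(j)\rceil,\quad j\ge1,\quad\text{are i.i.d.\ Bernoulli}(1/4).
\end{equation}

Call $t>0$ a \emph{restart} if $t+\psi(C_2(t))$ is an integer and $C_2(t)$ belongs to the range of $C_3$. Restarts are isolated, and $\Xi$ jumps at each of them. Whether $t$ is a restart depends only on $C_2$ up to time $t$ and on $C_3$ up to time $\psi(C_2(t))$. At a restart, $C_3(\psi(C_2(t)))=C_2(t)$, so $\theta_t\Xi$ is given by the same formula as $\Xi$ in terms of the remaining increments of $C_1,C_2,C_3$. By the strong Markov property, successive restarts split the increments of $\phi^0$ into i.i.d.\ cycles. If $\tau$ is the first restart, the first cycle has $\sigma=\Xi(\tau)$ terms, with sum $\tau$.

The ranges of $C_2$ and $C_3$ are independent aperiodic renewal sets with steps of finite mean. Their intersection therefore has positive density. The holding times of $C_2$ are i.i.d.\ exponential and independent of both ranges. Every holding interval longer than one at a common value contains a restart. Thus the number of restarts grows at least linearly in $t$, while $\Xi(t)=O(t)$ almost surely. The strong law gives $\E\sigma<\infty$.

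If neither $C_1$ nor $C_2$ jumps in $[0,1]$, then $\sigma=1$, so $\sigma$ is aperiodic. If $C_2$ jumps in $(0,1)$, then $\tau\in\Z-\psi(j)$ for some $j\ge1$. Each such $\psi(j)$ has a density, so $\tau$ is non-singular.

Let $\phi$ be the two-sided version of $\phi^0$ with stationary increments. It satisfies (ii). The discrete renewal theorem gives (iii) for $k=0$, and shows that $\theta_n\phi^0\to\phi$ on $\N_0$ in total variation.

For $k\ne0$, put $g_n=\E[e^{2\pi\mathrm{i}k\tau};\sigma=n]$. Since $\tau$ is not a discrete variable, $\sum_n|g_n|<1$. Hence $v=\sum_{r\ge0}g^{*r}$ is absolutely summable. It suffices to prove (iii) for $F,F'$ bounded by one and depending only on $d_j$, $|j|\le l$. Split the sequence at the first cycle boundary $i\ge l$ and at the last cycle boundary $n-i'<n-l$. Up to an error tending to zero,
\[
c_k(n)=\sum_{i\ge l,\ i'>l}x_i\,v_{n-i-i'}\,y_{i'},
\]
where $x_i$ and $y_{i'}$ do not depend on $n$, $\sum_i|x_i|\le1$ and $|y_{i'}|\le\PP(\sigma\ge i'-l)$. A convolution of absolutely summable sequences tends to zero, which proves (iii).

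The same calculation applies to $\phi^0$ with $F=1$. Therefore $(\phi^0(n)\bmod1,\theta_n\phi^0)$ converges in law to $(\Theta,\phi)$, with $\Theta$ uniform and independent of $\phi$. Almost surely no $\Theta+\phi(j)$ is an integer. So (\ref{bern}) passes to the limit, and ceilings may be replaced by floors. This proves (i) for positive indices, and stationarity extends it to all indices.
\end{proof}

\end{document}
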